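# On–Off Complete Memories and the Number of Units Needed to Approximate Nonlinear Discrete-Time Mappings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stiles, Sandberg, and Ghosh proved that units taken from a "complete memory" and followed by a memoryless map form a universal approximator. Their theorem does not bound the number of units, and we show that no general bound exists for their structure. If each unit may be preceded by a continuous memoryless map, the question has a sharp answer for every family of causal, time-invariant units, continuous or not. On a horizon of $L$ steps, the family is then universal if and only if it distinguishes on–off inputs. In that case, for $n$ input channels, the smallest memory stage that serves all 1-Lipschitz mappings within $\epsilon$ has $(\kappa+o(1))\,n\log_2(1/\epsilon)$ units as $\epsilon\to0$, where $\kappa$ is the reciprocal of a zero-error capacity of the family. One always has $\kappa\le 2^L-1$, and some complete memories have $\kappa\ge 2^{L-1}-1$. A law of the same form governs approximation for all time without an input window, whenever such approximation is possible. For continuous units with approximately finite memory, that possibility is again decided by on–off inputs. Only memory units are counted; the memoryless maps may be of any complexity.**

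***Index Terms*—Approximation theory, discrete-time systems, memory structures, nonlinear systems, reservoir computing, universal approximators, zero-error capacity.**

## I. Introduction

A common way to model a dynamic system is to pass the input through a bank of memory units and apply a static approximator to their outputs. Stiles, Sandberg, and Ghosh [1] identified the property that makes such a design universal. Among bounded, continuous, causal, time-invariant units, it is the ability to distinguish every two input records of the same finite length. They called such a family a *complete memory*.

That theorem has three limitations. First, it gives no estimate of how many units a given tolerance requires. Second, its hypothesis concerns a continuum of inputs, and no finite family meets it. Third, its approximation for all time applies a sliding window to the input.

The separation condition of [1] is necessary for the structure used there, and Theorem 3 below shows that it implies no size estimate. A quantitative theorem covering all complete memories therefore requires some change of structure. We make one change: *the input of each unit may pass through a continuous memoryless map*. There is still a single layer of memory units, and no delay, clock, or feedback is added.

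With this change, only on–off inputs need to be distinguished, and continuity and boundedness of the units can be dropped. For a fixed horizon, finitely many kinds of unit suffice for all targets and all tolerances. Our main result, Theorem 1, determines for every family how the least number of units grows as the tolerance decreases. The growth is at most logarithmic, and we identify the coefficient of the logarithm exactly.

Section II reviews earlier work. Section III presents the theorems, including a version without a window. Section IV treats linear and nonlinear examples, and Section V discusses the scope of the results. The longer proofs are in the Appendix.

## II. Two-Stage Networks and Their Size

Universality of linear memories followed by static nonlinearities was established by Boyd and Chua [2] and by Sandberg [3]. Separation conditions for general nonlinear families appear in [1] and, under fading memory, in [4] and [5]. Sugiura *et al.* [6], [7] removed the fading memory assumption on the reservoir, and characterized universality by a neighborhood separation property. These results are qualitative.

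Size estimates are known for particular kinds of unit. Orvieto *et al.* [8] show that linear recurrences with distinct eigenvalues store a finite record in a state of the same dimension. Pan, Hutter, and Bölcskei [9] obtain entropy-optimal descriptions of Lipschitz fading memory systems by specially constructed recurrent networks. For analytic families, generic choices of $2d+1$ functions separate a $d$-dimensional set [10], [11]. The closest precedent for our use of repeated copies of one unit is the work of Zhang *et al.* [12], who store finite words over a finite alphabet with one leaky integrator per letter. To our knowledge, no earlier result determines the number of units required from an arbitrary prescribed family.

Several of our tools are classical. A static map in front of a dynamic block is the Hammerstein arrangement. The reduction to two input levels resembles the zero–one principle for sorting networks [13]. Staggered quantizers go back to Kolmogorov [14]. The paths in Lemma 1 are variants of circuit codes and difference-preserving codes [15], [16], and we include their construction for completeness. The constant $\kappa$ is modeled on Shannon's zero-error capacity [17], and the use of the Borsuk–Ulam theorem for lower bounds follows [18].

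## III. On–Off Complete Memory Structure Theorems

Let $Z_+$ be the set of nonnegative integers, and let $X^n$ be the set of sequences $x:Z_+\to[0,1]^n$. We put $x(t)=0$ for $t<0$. All norms are maximum norms, and all logarithms have base two. The delay is $(T_\beta x)(t)=x(t-\beta)$. The window $W_{t,p}$ keeps the samples at times $t-p,\dots,t$ and replaces the others by zero.

A *system* is a causal map $f$ from $X^n$ to real sequences such that $(fT_\beta x)(t)=(fx)(t-\beta)$ for $0\le\beta\le t$. A *unit* is a system with $n=1$. A system is *continuous* if it is continuous for uniform convergence of inputs and outputs. It has *approximately finite memory* if for every $\epsilon>0$ there is a $p$ such that $|(fx)(t)-(fW_{t,p}x)(t)|<\epsilon$ for all $x$ and $t$.

In these terms, a complete memory [1] is a uniformly bounded set $B$ of continuous units with the following property. If $x$ and $y$ differ at some time not later than $t$, then $(bx)(t)\ne(by)(t)$ for some $b\in B$.

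Fix a length $L\ge1$ and write
$$x^t=(x(t),x(t-1),\dots,x(t-L+1)).$$
For a word $u=(u_0,\dots,u_{L-1})$, let $f[u]$ be the output of $f$ at time $L-1$ when $x^{L-1}=u$. The definition of a system gives
$$(fx)(t)=f[x^t]\quad(t<L),\qquad (fW_{t,L-1}x)(t)=f[x^t]\quad(t\in Z_+).\tag{1}$$

*Definition 1:* Let $B$ be any set of units. An *encoder* is a continuous map $\phi:[0,1]^n\to[0,1]$ with $\phi(0)=0$. A *stage of size $m$* over $B$ is a list of $m$ pairs $(b_s,\phi_s)$, each consisting of a unit in $B$ and an encoder. Units may be repeated. The output of the stage is
$$(Yx)(t)=\big((b_s(\phi_s\circ x))(t)\big)_{s=1}^m .$$
An *encoded structure* is a stage followed by a continuous map $\gamma:\mathbb R^m\to\mathbb R$.

Because encoders fix zero, they commute with delays and windows. Each coordinate of $Y$ is therefore a system.

A stage *recalls within $\epsilon$* at a set of times if there is a continuous $\Gamma:\mathbb R^m\to[0,1]^{nL}$ such that
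$$\|\Gamma((Yx)(t))-x^t\|\le\epsilon\tag{2}$$
at those times, for all $x\in X^n$. Let $m(\epsilon)$ be the least size of a stage that does this for $t<L$. Let $m_\infty(\epsilon)$ be the least size for all $t\in Z_+$. A least size is infinite if there is no such stage.

These numbers measure the cost of approximation. Call a system *1-Lipschitz* if $|(fx)(t)-(fy)(t)|\le\|x^t-y^t\|$ for all $x,y,t$. Then (2) holds if and only if the stage approximates every 1-Lipschitz system within $\epsilon$, with only $\gamma$ depending on the system. In one direction take $\gamma=f[\Gamma(\cdot)]$. In the other, approximate the $nL$ coordinates of $x^t$ and clip the results to $[0,1]$.

*Definition 2:* $B$ is *on–off complete at length $L$* if for all distinct $A,A'\in\{0,1\}^L$ there are $b\in B$ and $q\in[0,1]$ with $b[qA]\ne b[qA']$.

Every complete memory is on–off complete at every length, with $q=1$.

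*Definition 3:* Let $\Sigma_j=\{0,1\}^j$, regarded as an alphabet. A *$j$-bank* is a finite list of pairs $(b_s,v_s)$, with $b_s\in B$, $v_s:\Sigma_j\to[0,1]$, and $v_s(0)=0$, for which
$$w\mapsto\big(b_s[v_s(w_0),\dots,v_s(w_{L-1})]\big)_s$$
is injective on $\Sigma_j^L$. Let $\mu_j$ be the least size of a $j$-bank, and put
$$\kappa=\inf_{j\ge1}\frac{\mu_j}{j}.$$

Thus $1/\kappa$, possibly infinite, is the supremum of the number of bits per letter that can be stored without error per unit. It depends on $B$ and $L$, and it involves only finite alphabets.

*Theorem 1:* Let $B$ be any set of units, and let $n,L\ge1$.

(a) Every continuous system on $X^n$ can be approximated arbitrarily well by encoded structures over $B$, uniformly in $x$ and in $t<L$, if and only if $B$ is on–off complete at length $L$.

(b) In that case $\kappa\le\mu_1\le2^L-1$, and for every integer $k\ge2$,
$$\mu_{n(k-1)}\le m(2^{-k})\le n\min\{(2L+1)\mu_{k+2},\ (7k+24L+14)\mu_1\}.\tag{3}$$

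(c) In that case also
$$\lim_{\epsilon\to0}\frac{m(\epsilon)}{\log(1/\epsilon)}=n\kappa.\tag{4}$$

The upper bounds use only encoders that read a single input channel.

The proof appears in the Appendix. The difficulty is that a continuous encoder must pass through values between the levels of a bank, where nothing is assumed about the units. Equation (4) says that these transitions cost nothing at logarithmic order.

The numbers $\mu_j$ are nondecreasing, by restriction of the alphabet. They are also subadditive, since two banks can read two parts of each letter. Hence $\mu_{k+2}\le4\mu_{n(k-1)}$, and (3) determines $m(2^{-k})$ within the factor $4n(2L+1)$ even when $\kappa=0$.

The next corollary restores the exponential feedforward stage of [1].

*Corollary 1:* Let $B$ consist of bounded units and be on–off complete at every length. Let $f$ be a continuous system with approximately finite memory, and let $\epsilon>0$. Choose $L$ so that $|(fx)(t)-f[x^t]|\le\epsilon/3$ for all $x$ and $t$. Choose $\delta>0$ so that $\|u-u'\|\le\delta$ implies $|f[u]-f[u']|\le\epsilon/3$. Then there are a stage $Y$ of size $m(\delta)$ and finitely many numbers $a_p$ and vectors $c_p$ such that
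$$\Big|(fx)(t)-\sum_p a_p\exp\big(c_p\cdot(YW_{t,L-1}x)(t)\big)\Big|<\epsilon$$
for all $x$ and $t$. For any continuous system $f$ and any $L$, the same conclusion holds for $t<L$ with the window omitted.

*Proof:* Take $\Gamma$ as in (2), with tolerance $\delta$. The outputs of $Y$ lie in a compact box. By the Stone–Weierstrass theorem, a linear combination of exponentials of linear forms approximates $f[\Gamma(\cdot)]$ on that box with error less than $\epsilon/3$. Now apply (1). ∎

*Corollary 2:* Let $0<\epsilon<1/2$. If the units of $B$ are continuous, then $m(\epsilon)\ge nL$. If $B$ is on–off complete at length $L$ and each $b[\cdot]$ extends analytically to a neighborhood of $[0,1]^L$, then $\mu_j=\mu_1$ for all $j$, and $m(\epsilon)\le n(2L+1)\mu_1$.

*Proof:* With fewer than $nL$ continuous units, the Borsuk–Ulam theorem gives opposite points on the boundary of $[0,1]^{nL}$ with equal outputs. They are at distance one, contrary to (2).

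For the second claim, take a smallest 1-bank, with levels $q_s=v_s(1)$. Keep its units, and treat the levels assigned to the nonzero letters of $\Sigma_j$ as variables. For any two distinct words, some nonzero letter occupies different sets of positions in them. Giving that letter the levels $q_s$, and all other letters level zero, separates the words. The squared Euclidean distance between their outputs is therefore a nonzero analytic function of the levels. The product of these finitely many functions is nonzero somewhere. Thus $\mu_j\le\mu_1$, and (3) applies. ∎

Counts of this order for analytic families are to be expected from [10] and [11]. Theorem 1 requires no such regularity.

We next remove the window. The units must now tolerate an arbitrary remote past.

*Definition 4:* A *persistent $j$-bank* is a stage $Y$ with $j$ input channels for which there are an integer $K\ge L$ and a continuous map $D$ such that, for all $w\in X^j$ and $t\in Z_+$,
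$$D((Yw)(t))=w^t\quad\text{whenever } w(t),\dots,w(t-K+1)\in\Sigma_j.\tag{5}$$
Let $\nu_j$ be the least size of such a bank, and put $\kappa_\infty=\inf_j\nu_j/j$.

If a unit $b$ is continuous and has approximately finite memory, the functions $b[u_0,\dots,u_p]$ are uniformly Cauchy as $p\to\infty$. Their limit $\bar b$ is continuous on $[0,1]^{Z_+}$ in the product topology, and $(bx)(t)=\bar b(x(t),x(t-1),\dots)$.

*Theorem 2:* Let $B$ be any set of units, and let $n\ge1$.

(a) Encoded structures over $B$ approximate every continuous system on $X^n$ with approximately finite memory, uniformly for all time and without a window, if and only if $\nu_1<\infty$ for every $L$. For each $L$ with $\nu_1<\infty$, one has $m_\infty(2^{-k})\ge\nu_{n(k-1)}$ for $k\ge2$, and
$$\lim_{\epsilon\to0}\frac{m_\infty(\epsilon)}{\log(1/\epsilon)}=n\kappa_\infty.\tag{6}$$

(b) Suppose that the units are continuous and have approximately finite memory. Then $\nu_j$ is the least number of pairs $(b_s,v_s)$, of the kind in Definition 3, whose outputs $\bar b_s(v_s\circ w)$ distinguish any two elements of $\Sigma_j^{Z_+}$ that differ among their first $L$ letters. The approximation property in (a) holds if and only if, for all distinct $A,A'\in\{0,1\}^{Z_+}$, some $b\in B$ and $q\in[0,1]$ satisfy $\bar b(qA)\ne\bar b(qA')$.

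The last theorem shows that the encoders cannot be omitted. It also shows that the bound $\kappa\le2^L-1$ is within a factor of three of the best possible, even for complete memories.

*Theorem 3:*

(a) For any sequence of positive integers $M_k$, there is a complete memory with the following property. For every $k\ge2$, a structure without encoders needs at least $M_k$ units to approximate the scalar identity system within $2^{-k}$ at time zero.

(b) For every $L\ge2$ there is a complete memory with the following property. For every $n$ and $k\ge3$, an encoded structure that approximates the 1-Lipschitz system
$$(fx)(t)=\tfrac12\max_{0\le p<L}\|x(t-p)-x(t)\|$$
within $2^{-k}$ for $t<L$ has at least $(2^{L-1}-1)\,n(k-2)$ units. In particular, $\kappa\ge2^{L-1}-1$.

Theorems 2 and 3 are also proved in the Appendix.

## IV. Examples of On–Off Complete Memories

### A. Linear Examples

Let $B$ contain only the leaky integrator
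$$(bx)(t)=\sum_{p\ge0}\lambda^px(t-p),\qquad0<\lambda<1.$$
It is on–off complete at length $L$ exactly when $\lambda$ is not a root of a nonzero polynomial of degree less than $L$ with coefficients in $\{-1,0,1\}$. This is essentially the uniqueness condition of [12]. When it holds, $\mu_1=1$, and Corollary 2 gives $nL\le m(\epsilon)\le n(2L+1)$ for $\epsilon<1/2$.

For all time the answer is different. If $\lambda\ge1/2$, the binary sums $\sum_{p\ge1}A_p\lambda^p$ fill the interval $[0,\lambda/(1-\lambda)]$, which contains one. Some history $(0,A_1,A_2,\dots)$ is then indistinguishable from $(1,0,0,\dots)$ at every amplitude, so universality fails.

If $\lambda<1/2$, universality holds, and for every $L$
$$\frac1{\log(1/\lambda)}\le\kappa_\infty\le\frac1{\log Q},\qquad Q=\lceil1/\lambda\rceil-1.\tag{7}$$

For the upper bound, write each letter with $\lceil j/\log Q\rceil$ digits in base $Q$. Give each digit, divided by $Q-1$, to its own integrator. Digit sequences that first differ at position $p$ have outputs differing by at least
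$$\lambda^p\Big(\frac1{Q-1}-\frac\lambda{1-\lambda}\Big),$$
which is positive because $Q\lambda<1$. Theorem 2(b) now applies.

For the lower bound, take a separating list of size $\nu_j$. By compactness, sequences with different first letters have outputs at least some $c>0$ apart. By linearity, sequences first differing at position $p$ have outputs at least $c\lambda^p$ apart. A fixed cube in $\mathbb R^{\nu_j}$ therefore contains $2^{jp}$ points at mutual distance at least $c\lambda^p$. Comparing volumes and letting $p\to\infty$ gives $j\le\nu_j\log(1/\lambda)$.

For binary letters, the estimate $\lambda^p(1-\lambda/(1-\lambda))>0$ allows arbitrary older samples in $[0,1]$. One integrator is thus a persistent 1-bank with $K=L$. Corollary 2, Theorem 2(a), and inequality (8) of the Appendix give, for $k\ge2$,
$$n\max\Big\{L,\frac{k-1}{\log(1/\lambda)}\Big\}\le m_\infty(2^{-k})\le n(7k+24L+14).$$
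So one fixed decay rate below $1/2$ is universal for all time, and the optimal number of copies has order $n(L+\log(1/\epsilon))$.

### B. Nonlinear Examples

It is proved in [1] that the two-parameter family of habituation functions is a complete memory. With encoders, *any one* of these functions suffices. Fix $\alpha,\tau>0$ with $\alpha\tau+\tau<1$, and put $a=1-\alpha\tau$. The unit is
$$(bx)(t)=1-a+(a-\tau x(t))(bx)(t-1),\qquad(bx)(-1)=1.$$
The recursion is a uniform contraction, so $b$ is continuous and has approximately finite memory. For a binary history $A$, put $N_p=A_0+\dots+A_{p-1}$. Then
$$\bar b(qA)=(1-a)\sum_{p\ge0}a^p\rho^{N_p},\qquad\rho=1-\tau q/a.$$

Regard this as a power series in $\rho$. For $s\ge1$, its coefficients of degree at least $s$ sum to $a^{p+1}$ if the $s$th one of $A$ is at position $p$, and to zero if there is no $s$th one. The series therefore determines $A$. Since $\rho$ ranges over an interval, Theorem 2 gives universality for all time without a window.

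At a fixed length $L$, the $2^L$ responses are distinct polynomials in $q$, so one value of $q$ separates them all. Hence $nL\le m(\epsilon)\le n(2L+1)$ for $\epsilon<1/2$.

The second example shows that a capacity really occurs in (4). Take disjoint, relatively open intervals $J_0,\dots,J_4$ in $[0,1]$, and nondegenerate closed intervals $I_r\subset J_r$ with $0\in I_0$. Call two indices adjacent if they differ by $\pm1$ modulo five. Choose a continuous $\omega$ that equals one on $I_r\times I_s$ for adjacent $r,s$ and vanishes outside the corresponding sets $J_r\times J_s$. Let $L=2$, and let $B$ consist of the two units
$$x(t)\qquad\text{and}\qquad(1+x(t-1))\,\omega(x(t),x(t-1)).$$
Let $C_j$ be the least length of a code with $2^j$ words over $\{0,\dots,4\}$, any two of which have adjacent entries in some position. We claim that $C_j\le\mu_j\le C_j+1$.

A bank can distinguish the words $(\sigma,\sigma')$ and $(\sigma,\sigma)$ only if some copy of the second unit assigns $\sigma$ and $\sigma'$ levels in adjacent intervals $J_r,J_s$. Recording interval indices, with index zero for levels outside all the intervals, gives a code. This proves the first inequality.

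Conversely, translate a code so that the zero letter has the zero word. For each position use a copy of the second unit, giving the letters distinct levels in the indicated intervals $I_r$. One copy of the first unit identifies the current letter $\sigma$. If the preceding letter is also $\sigma$, all other outputs vanish. Otherwise some other output is nonzero, and it identifies that letter. This proves the claim.

By Lovász's theorem on the pentagon [19], which is its own complement, such a code of length $C$ has at most $5^{C/2}$ words, and this is attained for even $C$. For this family, therefore,
$$m(\epsilon)=\Big(\frac2{\log5}+o(1)\Big)\,n\log(1/\epsilon).$$

## V. Discussion

With memoryless encoders, the size of the temporal stage is governed by a storage problem on finite alphabets. On any fixed horizon, every complete memory attains a logarithmic number of units. The last bound in (3) uses only the units of one 1-bank. Its decoder can be chosen constant near each of the $2^L$ outputs of that bank, so the units need be read only to a precision independent of $\epsilon$.

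The results count memory units alone. The encoders oscillate more rapidly as $\epsilon$ decreases, and we give no bound on the feedforward stage. The limits (4) and (6) hold with $n$ and $L$ fixed. They concern a stage that serves all 1-Lipschitz targets, and a particular target may need fewer units.

Two questions left open are the exact value of $\kappa_\infty$ in (7) and the size of the second-order term in (4).

## Appendix

Fix $k\ge2$. A *$(j,K)$-path with $r$ blocks* is a continuous map $c=(c_1,\dots,c_r):[0,1]\to([0,1]^j)^r$ with $c(0)=0$ and the following properties.

(P1) For each $a$, at most one block $c_l(a)$ lies outside $\Sigma_j$.

(P2) If $|a-a'|\ge2^{-k}$, then $c(a)$ and $c(a')$ differ in at least $2K+1$ blocks.

Put $g=k+2$ and $V(g,d)=\sum_{i\le d}\binom gi$. Note that $V(g,d)\le\min\{2^g,(g+1)^d\}$.

*Lemma 1:* Let $j,K\ge1$. There is a $(g,K)$-path with $2K+1$ blocks. There is also a $(j,K)$-path with
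$$r=\Big\lceil\frac{g+24jK+6\lceil\log V(g,2jK+2)\rceil}{j}\Big\rceil$$
blocks.

*Proof:* List $\{0,1\}^g$ as $e_0=0,e_1,\dots,e_{2^g-1}$ in Gray code order, so that consecutive words differ in one coordinate. Put $h=1/(2^g-1)$ and $H_p=[ph,(p+1)h]$ for $0\le p\le 2^g-2$. Suppose that $a\in H_p$, $a'\in H_{p'}$, and $|a-a'|\ge2^{-k}$. Since $2^{-k}>2h$, the sets $\{p,p+1\}$ and $\{p',p'+1\}$ are disjoint.

For the first path, divide each $H_p$ into $2K+1$ equal parts. On the $l$th part, move block $l$ linearly from $e_p$ to $e_{p+1}$ and hold the other blocks fixed. This gives (P1). Each block lies on disjoint edges of the cube at $a$ and $a'$, which gives (P2).

For the second path, put $E=jK$ and $\ell=8E+2\lceil\log V(g,2E+2)\rceil$. We assign check words $\chi_p\in\{0,1\}^\ell$, with $\chi_0=0$, so that distinct $e_p,e_{p'}$ at Hamming distance at most $2E+2$ receive check words at distance at least $2E+1$. This can be done greedily. Indeed,
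$$V(\ell,2E)\le\sum_{i=0}^\ell\binom\ell i4^{2E-i}=16^E(5/4)^\ell\le2^{4E+\ell/2},$$
so at each step fewer than $V(g,2E+2)\,2^{4E+\ell/2}\le2^\ell$ words are excluded.

Let the path take the value $(e_p,\chi_p,\chi_p,\chi_p)$ at $ph$. On the four quarters of $H_p$, change these four fields in turn to their next values, moving one coordinate at a time. At most one coordinate is ever nonbinary.

Take $a,a'$ as above. At least one of the three check fields is in transition at neither point. There it has values $\chi_s$ and $\chi_{s'}$, with $s\in\{p,p+1\}$ and $s'\in\{p',p'+1\}$, so $s\ne s'$. If $e_s$ and $e_{s'}$ are at distance at most $2E+2$, this field supplies $2E+1$ differing coordinates. Otherwise the first field supplies them, because its values at $a$ and $a'$ differ from $e_s$ and $e_{s'}$ in at most one coordinate each.

Finally, group the $g+3\ell$ coordinates into blocks of $j$, padding with zeros. Any $2jK+1$ coordinates occupy at least $2K+1$ blocks. ∎

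*Lemma 2:* Suppose that a stage of size $\mu$ with $j$ input channels satisfies (5) at a given set of times, and that there is a $(j,K)$-path with $r$ blocks. Then a stage of size $nr\mu$, using the same kinds of unit, recalls within $2^{-k}$ at those times.

*Proof:* We treat each input channel separately, so assume $n=1$. Put $\delta=2^{-k}$. For a closed interval $I\subset[0,1]$, let $F_I$ be the set of $z\in(\mathbb R^j)^r$ that differ in at most $K$ blocks from $c(a)$ for some $a\in I$. This set is closed, being a finite union of inverse images of compact sets under coordinate projections.

By (P2), the sets $F_{[0,(p-1)\delta]}$ and $F_{[p\delta,1]}$ are disjoint for $1\le p\le2^k$. Choose a continuous $d_p$ with values in $[0,1]$ that is zero on the first and one on the second. Put $d=\delta\sum_pd_p$.

Suppose that $z$ differs from $c(a)$ in at most $K$ blocks and that $a\in[(p-1)\delta,p\delta]$. Then $d_s(z)=1$ for $s<p$ and $d_s(z)=0$ for $s>p$. Hence $|d(z)-a|\le\delta$.

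Now use $r$ copies of the given stage, and feed the $l$th copy with $c_l\circ x$. Composing its encoders with $c_l$ gives encoders again. Fix one of the given times $t$. By (P1), for all but at most $K$ indices $l$, the last $K$ inputs of copy $l$ all lie in $\Sigma_j$. For these indices, (5) returns $c_l(x(t-p))$ exactly for every $p<L$.

For each lag $p<L$, collect the values returned by $D$ from the $r$ copies. The resulting vector differs from $c(x(t-p))$ in at most $K$ blocks, so applying $d$ recovers $x(t-p)$ within $\delta$. This decoder is continuous, whatever the other copies output. ∎

Combining Lemma 2 with the second path of Lemma 1 gives stages of size at most
$$n\mu(7k+24K+14)\quad\text{if }j=1,\qquad n\mu\Big(\frac kj+O(\log k)\Big)\quad\text{for fixed }j,K.\tag{8}$$

*Proof of Theorem 1:* Suppose that the approximation property holds. Approximate each of the systems $x_1(t-p)$, $0\le p<L$, within $1/4$. Together, the stages used distinguish all binary words on the first channel when the other channels are zero. An encoder sends such a word $A$ to $qA$, where $q=\phi(1,0,\dots,0)$. Thus $B$ is on–off complete.

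Conversely, suppose that $B$ is on–off complete. Start with all binary words in one class, and repeatedly add a pair $(b,q)$ that splits a class of words not yet distinguished. This stops after at most $2^L-1$ steps. Hence $\kappa\le\mu_1\le2^L-1$, and $\mu_j\le j\mu_1<\infty$.

Given a smallest $j$-bank, extend each $v_s$ multilinearly to $[0,1]^j$. The result is a stage with $j$ inputs. Its outputs on $\Sigma_j^L$ are finitely many distinct points, so a continuous $D$ sends each to the corresponding word. By (1), condition (5) holds for $t<L$ with $K=L$.

Lemma 2, the first path of Lemma 1, and (8) now give both upper bounds in (3). They also give $\limsup_k m(2^{-k})/k\le n\mu_j/j$ for every $j$. For a continuous system $f$, the function $f[\cdot]$ is uniformly continuous. Taking $\gamma=f[\Gamma(\cdot)]$ with $k$ large completes the proof of (a).

For the lower bound, put $j=n(k-1)$. Define a linear map $\pi:[0,1]^j\to[0,1]^n$ by
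$$\pi(w)_i=\frac1{2^{k-1}-1}\sum_{p=0}^{k-2}2^pw_{i,p}.\tag{9}$$
It maps $\Sigma_j$ bijectively onto a grid whose spacing exceeds $2\cdot2^{-k}$. A stage that recalls within $2^{-k}$ must distinguish all words of length $L$ over this grid. The pairs $(b_s,\phi_s\circ\pi)$ therefore form a $j$-bank, and
$$m(2^{-k})\ge\mu_{n(k-1)}\ge\kappa\,n(k-1).$$
This proves (b) and shows that $m(2^{-k})/k\to n\kappa$. Since $m(\epsilon)$ is monotone, (4) follows. ∎

*Proof of Theorem 2:* (a) Suppose that a stage recalls within $2^{-k}$ for all time, and precede it by the map $\pi$ of (9). The closed balls of radius $2^{-k}$ about the grid points are disjoint. A continuous map can therefore send each ball to the corresponding letter. This produces a persistent $n(k-1)$-bank with $K=L$, so
$$m_\infty(2^{-k})\ge\nu_{n(k-1)}\ge\kappa_\infty n(k-1).$$

If the approximation property holds, apply it to the $nL$ coordinates of $x^t$. This gives $m_\infty(1/4)<\infty$, and hence $\nu_n<\infty$. Setting all but one channel to zero gives $\nu_1<\infty$.

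Conversely, let $\nu_1<\infty$. By (8), $m_\infty(2^{-k})$ is finite, and $\limsup_km_\infty(2^{-k})/k\le n\nu_j/j$ whenever $\nu_j$ is finite. With the lower bound and monotonicity, this proves (6).

Now suppose that $\nu_1<\infty$ for every $L$, and let $f$ be continuous with approximately finite memory. Choose $L$ so that $f[x^t]$ is uniformly close to $(fx)(t)$. Then take $\gamma=f[\Gamma(\cdot)]$ with $k$ large.

(b) For a stage with $j$ inputs, let $\bar Y(w)=(\bar b_s(\phi_s\circ w))_s$. This map is continuous on the compact space $([0,1]^j)^{Z_+}$.

If the stage is a persistent bank, then $D(\bar Y(w))=(w_0,\dots,w_{L-1})$ for all finitely supported $w\in\Sigma_j^{Z_+}$. By density and continuity, this identity holds on all of $\Sigma_j^{Z_+}$. The stated separation follows.

Conversely, take a separating list and extend its levels multilinearly. For $u\in\Sigma_j^L$ and $K\ge L$, let $S_K(u)$ be the compact set of histories that begin with $u$ and have their first $K$ entries in $\Sigma_j$. These sets decrease with $K$.

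Let $u\ne u'$. If $\bar Y(S_K(u))$ met $\bar Y(S_K(u'))$ for every $K$, a convergent subsequence would give two elements of $\Sigma_j^{Z_+}$, beginning with $u$ and $u'$, with equal outputs. This is impossible. There are finitely many pairs $u,u'$, so for some $K$ the compact sets $\bar Y(S_K(u))$ are pairwise disjoint. The Tietze extension theorem gives a continuous $D$ equal to $u$ on each of them, which is (5).

Finally, suppose that every two distinct binary histories are separated by some pair $(b,q)$. The pairs of histories that differ among their first $L$ entries form a compact set, and separation by a given $(b,q)$ is an open condition. A finite subcover shows that $\nu_1<\infty$ for every $L$. The reverse implication follows from the description of $\nu_1$ just proved. ∎

*Proof of Theorem 3:* (a) Choose nodes $1=z_0>z_1>\cdots$ tending to zero, with at least $M_k$ of them greater than $2^{1-k}$ for every $k\ge2$. Let $\psi_i$ be the piecewise linear function that is one at $z_i$ and zero at the other nodes and at zero. Since $\sum_iz_i\psi_i(a)=a$, these functions separate the points of $[0,1]$. The units $\psi_i(x(t))$, together with all positive delays, thus form a complete memory.

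At time zero the delays vanish. If $\psi_i$ is not used, the inputs $z_i$ and $0$ give equal outputs, which forces $z_i\le2\cdot2^{-k}$. At least $M_k$ units are therefore needed.

(b) For each nonempty $P\subset\{1,\dots,L-1\}$, let $G_P$ be the closed set of words in $[0,1]^L$ that are constant on $P$ and constant off $P$. A nonconstant word $z$ lies in at most one $G_P$, since membership forces $P=\{p:z_p\ne z_0\}$. Choose $\rho_z\in(0,1]$ so that the open ball of that radius about $z$ contains no constant word and meets at most one $G_P$.

Let $B$ consist of the unit $x(t)$, all delays of at least $L$ steps, and the tent units
$$\max\{0,\rho_z-\|x^t-z\|\},\qquad z\text{ nonconstant}.$$
These units are continuous and take values in $[0,1]$. The tent at $z$ separates $z$ from every other word, the unit $x(t)$ separates the constant words, and the delays detect older differences. Thus $B$ is a complete memory. Say that a tent has *type $P$* if its ball meets $G_P$. Each tent has at most one type.

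Take the uniform grid in $[0,1]^n$ with $2^{k-2}$ points on each axis. Its spacing exceeds $4\cdot2^{-k}$. Fix $P$ and distinct grid points $a,a'$. At time $L-1$, compare the constant word $a$ with the word equal to $a'$ on $P$ and to $a$ elsewhere. Their target values differ by more than $2\cdot2^{-k}$, so the stage must distinguish them. Copies of $x(t)$ and of the delays cannot do so, and all tents vanish on constant words. Hence some tent of type $P$, with encoder $\phi$, is positive on the second word.

For a tent of type $P$ centered at $z$, put
$$I=\bigcap_{p\notin P}(z_p-\rho_z,z_p+\rho_z),\qquad I'=\bigcap_{p\in P}(z_p-\rho_z,z_p+\rho_z).$$
These sets have no common point in $[0,1]$, because the ball contains no constant word. Positivity on the second word means that $\phi(a)\in I$ and $\phi(a')\in I'$. The binary test "$\phi(\cdot)\in I$" therefore separates $a$ from $a'$.

The copies of tents of type $P$ thus provide binary tests that separate all $2^{n(k-2)}$ grid points. There must be at least $n(k-2)$ such copies. Summing over the $2^{L-1}-1$ sets $P$ gives the stated bound. Since $f$ is 1-Lipschitz, the bound applies to $m(2^{-k})$, and (4) gives $\kappa\ge2^{L-1}-1$. ∎

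## References

[1] B. W. Stiles, I. W. Sandberg, and J. Ghosh, "Complete memory structures for approximating nonlinear discrete-time mappings," *IEEE Trans. Neural Networks*, vol. 8, no. 6, pp. 1397–1409, 1997.

[2] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[3] I. W. Sandberg, "Structure theorems for nonlinear systems," *Multidimensional Syst. Signal Processing*, vol. 2, pp. 267–286, 1991.

[4] W. Maass, T. Natschläger, and H. Markram, "Real-time computing without stable states: A new framework for neural computation based on perturbations," *Neural Computation*, vol. 14, pp. 2531–2560, 2002.

[5] L. Grigoryeva and J.-P. Ortega, "Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems," *J. Machine Learning Res.*, vol. 19, pp. 1–40, 2018.

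[6] S. Sugiura, R. Ariizumi, T. Asai, and S. Azuma, "Nonessentiality of reservoir's fading memory for universality of reservoir computing," *IEEE Trans. Neural Networks Learning Syst.*, 2024.

[7] ——, "Necessary and sufficient reservoir condition for universal reservoir computing," *Mathematics*, 2025.

[8] A. Orvieto, S. De, C. Gulcehre, R. Pascanu, and S. L. Smith, "Universality of linear recurrences followed by non-linear projections: Finite-width guarantees and benefits of complex eigenvalues," in *Proc. Int. Conf. Machine Learning*, 2024, arXiv:2307.11888.

[9] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250, 2024.

[10] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

[11] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Advances in Neural Information Processing Systems*, 2023.

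[12] S. Zhang, H. Jiang, M. Xu, J. Hou, and L. Dai, "A fixed-size encoding method for variable-length sequences with its application to neural network language models," arXiv:1505.01504, 2015.

[13] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*. Reading, MA: Addison-Wesley, 1973.

[14] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, pp. 953–956, 1957.

[15] R. C. Singleton, "Generalized snake-in-the-box codes," *IEEE Trans. Electronic Computers*, vol. EC-15, pp. 596–602, 1966.

[16] F. P. Preparata and J. Nievergelt, "Difference-preserving codes," *IEEE Trans. Inform. Theory*, vol. 20, pp. 643–649, 1974.

[17] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inform. Theory*, vol. 2, no. 3, pp. 8–19, 1956.

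[18] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[19] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inform. Theory*, vol. 25, pp. 1–7, 1979.
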